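\documentclass[a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ndof}{N_{\mathrm{dof}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tw}{\widetilde{w}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\Res}{Res}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\let\epsilon\varepsilon
\let\phi\varphi

\title[Tensor ranks of BPX preconditioned unknowns]{Tensor ranks of BPX preconditioned unknowns for singularly perturbed problems}
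\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantized tensor train (QTT) solvers for singularly perturbed reaction diffusion problems can be stabilized by a two-sided BPX preconditioner $C_L$. They then store and truncate $C_L^{-1}u$, whereas the known rank bounds concern the finite element vector $u$. We estimate the cost of this change of unknown. On a one-dimensional grid with $2^L$ points, if $u$ has QTT ranks at most $r$, then $C_L^{-1}u$ can be approximated to any relative accuracy $\epsilon\le 2^{-L}$ with ranks at most $3r+(2+o(1))\log_2\log_2(1/\epsilon)$, uniformly in the perturbation parameter $\delta$. The additive term is sharp, including the constant $2$: it is attained by vectors $u$ of rank at most $6$ whenever the mesh size is at most $\delta/(\log_2\epsilon)^2$. In dimension $d\ge2$, for the levelwise QTT format and the same range of accuracies, we prove the upper bound $\cO(r+|\log\epsilon|^{d-1})$.
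\end{abstract}

\maketitle

{\small\tableofcontents}

\section{Introduction}

The quantized tensor train (QTT) format \cite{Ose10,Kho11} makes it possible to resolve boundary layers with low order finite elements on extremely fine uniform grids. For one-dimensional reaction diffusion problems with analytic data and perturbation parameter $\delta$, Marcati, Rakhuba and Ulander \cite{MRU} proved that accuracy $\epsilon$ is reached by a coefficient vector $u$ with QTT ranks $\cO(|\log\epsilon|)$, uniformly in $\delta$. They also observed that the direct solution of the finite element system $A_Lu=f_L$ on $2^L$ grid points is unstable for large $L$. They therefore introduced a $\delta$-dependent version $C_L$ of the two-sided BPX preconditioner of Bachmayr and Kazeev \cite{BK}, and solved
\begin{equation}\label{eq:system}
C_LA_LC_L\,w=C_Lf_L,\qquad u=C_Lw.
\end{equation}

The rank analysis and the stable algorithm thus deal with different vectors. The cost of solving \eqref{eq:system} depends on the ranks of $w=C_L^{-1}u$. The matrix $C_L$ has bounded QTT ranks, so $u$ has low ranks whenever $w$ does, but the algorithm needs the converse. In this paper we ask how much rank is created by passing from $u$ to $C_L^{-1}u$.

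\subsection{Contributions of this paper}
Write $r_k$ for the $k$th QTT rank. Our main result is Theorem~\ref{thm:upper}. In one dimension, it states that for every vector $u$, every $0<\delta\le1$ and every $n\ge L$, the vector $C_L^{-1}u$ has an approximation $\tw$ with relative Euclidean error at most $2^{-n}$ and
\begin{equation}\label{eq:intro}
r_k(\tw)\le 3r_k(u)+2\log_2n+\cO(\log\log n)\qquad\text{for all }k.
\end{equation}
The additive term is doubly logarithmic in the accuracy. The condition $n\ge L$ asks for a truncation error no larger than the mesh size. In dimension $d\ge2$, with the digits of each level grouped together, the bound is $r_k(\tw)\le C(r_k(u)+n^{d-1})$. For $n\ge L$, the matrix $C_L^{-1}$ itself can be approximated with ranks $\cO(\log^2n)$ if $d=1$ and $\cO(n^{2d-2})$ if $d\ge2$ (Corollary~\ref{cor:inverse}).

Next, we show in Theorem~\ref{thm:lower} that the term $2\log_2n$ in \eqref{eq:intro} is optimal in the worst case. If $2^{-L}\le\delta/n^2$, there is a vector $u$ with all ranks at most $6$ for which every such $\tw$ has a rank of at least $2\log_2n-\cO(\log\log n)$.

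Finally, we return to the singularly perturbed problem. The rate $\exp(-b\Ndof^{1/3})$ of \cite{MRU} remains valid when $\Ndof$ counts the parameters of the preconditioned unknown. For the constant coefficient problem behind the experiments of \cite{MRU}, we obtain the rate $\exp(-b\Ndof/\log^2\Ndof)$. All of these are approximation results; we do not analyze the convergence of a solver.

\subsection{Rank bounds and preconditioning}
Polylogarithmic QTT rank bounds are known for corner and point singularities \cite{KS,MRS}, multiscale diffusion \cite{KORS} and boundary layers \cite{MRU}. They all concern finite element coefficient vectors. The preconditioner of \cite{BK} is a two-sided variant of the one in \cite{BPX}. The complexity estimates in \cite{BK} rest on approximability assumptions which, as noted there, differ somewhat from the properties proved in \cite{KS}. The issue does not arise for two-sided preconditioners of rank one, since these preserve ranks \cite{RBTB}.

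We know of no earlier polylogarithmic bound for the ranks of $C_L^{-1}u$. Tracking the ranks along a linearly convergent iteration, as in \cite{KU}, gives a power of $1/\epsilon$. The explicit QTT inverses in \cite{KK,VR} use a banded Toeplitz or circulant structure, which $C_L$ does not have.

Our upper bound applies a Caccioppoli inequality on nested cubes, an idea taken from Bebendorf and Hackbusch \cite{BH}; see also \cite{BL}. We prove such an inequality for the nonlocal matrix $C_L$ by working with the coefficients of all levels at once. In one dimension, each of $M$ nested steps halves a local norm after $2\log_2M+\cO(1)$ linear conditions are imposed. The usual iteration adds up the conditions of all steps. We compare volumes instead, as in Horn's inequality for products of singular values \cite{Horn}, and pay for the conditions only once.

\subsection{Structure of the paper}
Section~\ref{sec:statement} introduces the preconditioner and the ranks. The upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:application} applies the results to the singularly perturbed problem, and Section~\ref{sec:conclusion} lists what remains open.

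\section{Statement of the problem and notation}\label{sec:statement}

\subsection{Statement of the problem}
Let $d\ge1$ and $L\ge2$. For $0\le\ell\le L$, let $\cG_\ell=2^{-\ell}\{1,\dots,2^\ell\}^d$, and put $\cG=\cG_L$. Vectors are real functions on $\cG$, with Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. An index $\lambda=(\ell,x)$ with $x\in\cG_\ell$ defines the \emph{hat} of level $\ell$ with node $x$, and a rescaled vector:
\[
\phi_\lambda(y)=\prod_{\alpha=1}^d\bigl(1-2^\ell|y_\alpha-x_\alpha|\bigr)_+,\qquad
\psi_\lambda=\mu_\ell^{1/2}\,2^{d(\ell-L)/2}\,\phi_\lambda|_{\cG}.
\]
Here $\mu_0,\dots,\mu_L$ are weights. The preconditioner is
\begin{equation}\label{eq:CL}
C_L=\sum_{\ell=0}^L\mu_\ell P_{\ell,L}P_{\ell,L}^T=\sum_\lambda\psi_\lambda\psi_\lambda^T,
\end{equation}
where $P_{\ell,L}$ is the prolongation from level $\ell$ to level $L$ in the bases $2^{d\ell/2}\phi_{(\ell,x)}$. The weights of \cite{MRU}, for the operator $-\delta^2u''+cu$, are
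\begin{equation}\label{eq:mu-delta}
\mu_\ell=\min(2^{-\ell}\delta^{-1},1),\qquad 0<\delta\le1,
\end{equation}
and $\delta=1$ gives those of \cite{BK}. For the upper bounds we only assume
\begin{equation}\label{eq:mu}
0<\mu_\ell\le2\mu_{\ell+1},\qquad 0\le\ell<L,
\end{equation}
which holds for \eqref{eq:mu-delta}. Given a vector $u$, we study the ranks of $w=C_L^{-1}u$.

Our statements are invariant under scaling of $C_L$, so we divide all weights by $\mu_L$ and assume $\mu_L=1$. The $\psi_\lambda$ of level $L$ are then the unit vectors. The matrix with columns $\phi_{(\ell,x)}|_\cG$ has row sums at most $1$ and column sums at most $2^{d(L-\ell)}$. Hence $\|P_{\ell,L}\|\le1$ and, by \eqref{eq:mu},
\begin{equation}\label{eq:spectrum}
I\le C_L\le2^{L+1}I.
\end{equation}

\subsection{Notation}
A \emph{cell} of level $k$ is a cube $J=2^{-k}(p+(0,1]^d)$ with $p\in\{0,\dots,2^k-1\}^d$. We denote by $v_J$ the restriction of a vector $v$ to $\cG\cap J$, translated to the cell with $p=0$. The QTT ranks and the number of parameters of $v\neq0$ are
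\[
r_k(v)=\dim\spn\{v_J: J\text{ a cell of level }k\},\qquad
\Ndof(v)=\sum_{k=1}^L2^dr_{k-1}(v)r_k(v).
\]
The $v_J$ are the rows of the $k$th \emph{unfolding} of $v$. For $d=1$ these are the usual QTT ranks. For $d\ge2$ they are the ranks of the levelwise format, with mode size $2^d$, used in \cite{KS,BK,KORS}. For a matrix $\Gamma$ indexed by $\cG\times\cG$, the rank $r_k(\Gamma)$ is the dimension of the span of its blocks $\Gamma_{JJ'}$ over pairs of cells of level $k$.

The spectral and Frobenius norms of matrices are written $\|\cdot\|$ and $\|\cdot\|_F$. An identity between vectors holds \emph{on} a set $\omega\subset\R^d$ if it holds at the points of $\cG\cap\omega$. The \emph{support} of a hat is the open cube $\{\phi_\lambda>0\}\subset\R^d$, and a hat \emph{meets} a set if its support does. Constants $C$ and $b$ are positive and depend only on $d$.

\section{Low rank QTT approximation of the preconditioned unknown}\label{sec:upper}

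We assume \eqref{eq:mu} throughout this section. By the following standard result, each level can be treated separately.

\begin{lemma}[{\cite[Theorem 2.2]{Ose11}}]\label{lem:ttsvd}
Suppose that, for $1\le k<L$, the $k$th unfolding of a tensor of order $L$ is within Frobenius distance $\epsilon_k$ of a matrix of rank at most $\rho_k$. Then the tensor is within Frobenius distance $(\sum_k\epsilon_k^2)^{1/2}$ of a tensor whose $k$th rank is at most $\rho_k$ for all $k$.
\end{lemma}

\subsection{Exact ranks}

\begin{lemma}\label{lem:exact}
Let $1\le k<L$. There are a matrix $G$ and a subspace $F$ such that $w_J-Gu_J\in F$ for all $u=C_Lw$ and all cells $J$ of level $k$, with
\[
\dim F\le2(L-k)\quad\text{if }d=1,\qquad \dim F\le C2^{(d-1)(L-k)}\quad\text{if }d\ge2.
\]
In particular, $r_k(C_L^{-1}u)\le r_k(u)+2(L-k)$ if $d=1$.
\end{lemma}

\begin{proof}
Let $T$ be the sum of $\psi_\lambda\psi_\lambda^T$ over the hats of level $L$ with node in $J$ and the hats of levels $k<\ell<L$ with node in the interior of $J$. These $\psi_\lambda$ vanish outside $J$. As a matrix on $\R^{\cG\cap J}$, $T$ satisfies $T\ge I$ and is the same for all $J$.

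Any other $\psi_\lambda$ that does not vanish on $J$ either has level at most $k$, and is multi-affine on $J$, or has level $k<\ell<L$ and its node on $\partial J$. By \eqref{eq:CL}, $u_J-Tw_J$ therefore lies in a space $Y$ independent of $J$, with
\[
\dim Y\le2^d+\sum_{i=1}^{L-k-1}\bigl((2^i+1)^d-(2^i-1)^d\bigr).
\]
Take $G=T^{-1}$ and $F=T^{-1}Y$.
\end{proof}

The rest of this section shows that, up to an error $2^{-n}$, the number $L-k$ in Lemma~\ref{lem:exact} can be replaced by about $\log_2n$ if the neighbors of $J$ are also used.

\subsection{A multilevel Caccioppoli inequality}\label{sec:local}
Fix a cell $J$ of level $k\ge1$ and an integer $q$ with $2\le q\le L-k$. Put $j=k+q$ and $M=2^{q-1}-1$, and define
\[
\omega_m=\{y\in\R^d:\dist_\infty(y,J)<2^{-k}-2m\,2^{-j}\},\qquad m=0,\tfrac12,1,\dots,M.
\]
These are decreasing open cubes containing $J$, with faces on the mesh of level $j$. Let $\Lambda$ be the set of hats of level greater than $k$ that meet $\omega_0$. Let $\Lambda_m\subset\Lambda$ consist of those whose support is contained in $\omega_m$. For $a\in\R^\Lambda$ we write $\Psi a=\sum_{\lambda\in\Lambda}a_\lambda\psi_\lambda$.

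\begin{definition}
Let $v\in\R^{\cG\cap\omega_0}$, extended by zero, and let $m\in\{0,1,\dots,M\}$. We call $a\in\R^\Lambda$ \emph{$m$-admissible} for $v$ if
\[
a_\lambda=\ip{v}{\psi_\lambda}\quad\text{for all }\lambda\in\Lambda_m,\qquad \Psi a=0\quad\text{on }\omega_m.
\]
The space of all $v$ that have a $0$-admissible vector is denoted by $\cH$. For $v\in\cH$, we let $|v|_m$ be the smallest Euclidean norm of an $m$-admissible vector.
\end{definition}

An $m$-admissible vector is $(m+1)$-admissible, and the one of smallest norm depends linearly on $v$. Thus $|\cdot|_0\ge\dots\ge|\cdot|_M$ are Hilbert seminorms on $\cH$. The conditions for the hats of level $L$ give
\begin{equation}\label{eq:control}
\bigl\|v|_{\cG\cap\omega_m}\bigr\|\le|v|_m.
\end{equation}
In particular, $|\cdot|_0$ is a norm and $\|v_J\|\le|v|_M$.

\begin{lemma}\label{lem:cacc}
For each $m\in\{0,\dots,M-1\}$, the inequality $|v|_{m+1}\le\frac12|v|_m$ holds on a subspace of $\cH$ of codimension at most $N$. Here $N=2q+36$ if $d=1$, and $N=\lceil C2^{(d-1)q}\rceil$ if $d\ge2$.
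\end{lemma}

\begin{proof}
Let $s$ be the smallest integer with $d2^{d-s}\le1/4$; for $d=1$ we have $s=3$. Write $\omega'=\omega_{m+1/2}$. Among the hats of $\Lambda$ that meet the shell $\omega'\setminus\overline{\omega_{m+1}}$, let $\cA$ contain those of level at most $j+s$ and $\cB$ the others. The hats of $\Lambda$ that meet $\omega'$ are partitioned into $\cA$, $\cB$ and $\Lambda_{m+1}$. The supports of the hats in $\cB$ have side length at most $2^{-j}$, so $\cB\subset\Lambda_m$.

For $v\in\cH$, let $a$ be the $m$-admissible vector of smallest norm. We define the subspace by the linear condition
\begin{equation}\label{eq:constraint}
\sum_{\lambda\in\cA}a_\lambda\psi_\lambda=0\quad\text{on }\omega'.
\end{equation}

\smallskip\noindent\textbf{Step 1: codimension.}
The codimension is at most $\dim\spn\{\phi_\lambda|_{\omega'}:\lambda\in\cA\}$. For $k<\ell\le j+s$, at most $C2^{(d-1)(\ell-k)}$ hats of level $\ell$ meet the shell. This proves the bound for $d\ge2$.

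For $d=1$, the shell consists of two mesh intervals of level $j$. Consider the left one, with left endpoint $e$. It meets at most $3+5+9=17$ hats of levels $j+1$, $j+2$, $j+3$. For $k<\ell\le j$, let $x_\ell$ be the right endpoint of the mesh interval of level $\ell$ that contains it. On $(e,\infty)$, the hats of level $\ell$ that meet it are linear combinations of the two functions
\[
y\mapsto(\xi-y)_+,\qquad \xi\in\{x_\ell,\,x_\ell+2^{-\ell}\}.
\]
Since $x_\ell\in\{x_{\ell+1},x_{\ell+1}+2^{-\ell-1}\}$, at most $q+1$ points $\xi$ occur over these $q$ levels. The right interval is treated symmetrically, and the total is at most $2(17+q+1)$.

\smallskip\noindent\textbf{Step 2: multiplication by a cutoff.}
Let $\eta$ be the tensor product of trapezoidal functions that equals $1$ on $\overline{\omega_{m+1}}$ and vanishes outside $\omega'$. It is nonnegative and multi-affine on the mesh of level $j$, with $|\partial_\alpha\eta|\le2^j$. Let $\mathcal I_i$ denote nodal interpolation on the mesh of level $i$ of $\R^d$. For $\lambda=(\ell,x)\in\cB$ we have, on $\cG$,
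\[
\eta\phi_\lambda=\eta(x)\phi_\lambda+\sum_{i=\ell+1}^L(\mathcal I_i-\mathcal I_{i-1})(\eta\phi_\lambda).
\]
On each cube of level $i-1$ we have $|\partial_\alpha^2(\eta\phi_\lambda)|\le2^{j+\ell+1}$. The nodal values of the $i$th summand are therefore bounded by
\[
d\cdot\tfrac18\,4^{1-i}\cdot2^{j+\ell+1}=d\,2^{j+\ell-2i}.
\]
They vanish at nodes outside the support of $\phi_\lambda$, so the hats of level $i$ that occur are supported in $\omega_m$. Those with node outside $(0,1]^d$ vanish on $\cG$ and can be dropped. After rescaling, we obtain
\begin{equation}\label{eq:commutator}
\eta\psi_\lambda=\eta(x)\psi_\lambda+\sum_{\lambda'\in\Lambda_m}R_{\lambda\lambda'}\psi_{\lambda'},\qquad\lambda=(\ell,x)\in\cB.
\end{equation}
Consider the block of $R$ with rows of level $\ell$ and columns of level $i>\ell$. By \eqref{eq:mu}, its entries are bounded by $d\,2^{j+\ell-2i}\,2^{(1-d)(i-\ell)/2}$. It has at most $2^{d(i-\ell+1)}$ nonzero entries per row and $2^d$ per column, so its norm is at most $d2^d\,2^{j-\ell}\,2^{-3(i-\ell)/2}$. Summing over $i>\ell>j+s$ gives
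\[
\|R\|\le d2^{d-s}\le\tfrac14.
\]

\smallskip\noindent\textbf{Step 3: testing.}
Assume \eqref{eq:constraint}, and let $a'$ be $a$ with its entries in $\cA$ set to zero. Then $\Psi a'=0$ on $\omega'$, and hence $\ip{\Psi a'}{\eta v}=0$. By \eqref{eq:commutator} and the admissibility of $a$, this reads
\begin{equation}\label{eq:tested}
\sum_{\lambda\in\Lambda_{m+1}}a_\lambda^2+\sum_{\lambda=(\ell,x)\in\cB}\eta(x)a_\lambda^2
=-\sum_{\lambda\in\cB}\sum_{\lambda'\in\Lambda_m}a_\lambda R_{\lambda\lambda'}a_{\lambda'}\le\tfrac14|v|_m^2.
\end{equation}
Keep only the entries of $a'$ whose hats meet $\omega_{m+1}$. The resulting vector is $(m+1)$-admissible for $v$. A hat of $\cB$ that meets $\omega_{m+1}$ has its node in $\overline{\omega_{m+1}}$, where $\eta=1$. Thus $|v|_{m+1}^2$ is bounded by the left-hand side of \eqref{eq:tested}.
\end{proof}

\subsection{Local approximation spaces}
The next lemma is a form of Horn's product inequality \cite{Horn}. We include the short proof.

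\begin{lemma}\label{lem:volume}
Let $|\cdot|_0\ge\dots\ge|\cdot|_M$ be Hilbert seminorms on a finite-dimensional space $\cH$, the first being a norm. Suppose that each inequality $|v|_{m+1}\le\frac12|v|_m$ holds on a subspace of codimension at most $N$. Then for every integer $t\ge1$ there is a subspace $\cH'$ with $\dim\cH'<N+t$ and
\[
\min_{v'\in\cH'}|v-v'|_M\le2^{-Mt/(N+t)}|v|_0\qquad\text{for all }v\in\cH.
\]
\end{lemma}

\begin{proof}
We may assume $\dim\cH\ge N+t$. Choose a basis $v_1,v_2,\dots$ that is orthonormal for $|\cdot|_0$ and orthogonal for $|\cdot|_M$, with $\sigma_i=|v_i|_M$ nonincreasing. Let $\cH'=\spn\{v_i:i<N+t\}$. It suffices to show that $\sigma_{N+t}\le2^{-Mt/(N+t)}$, and we may assume $\sigma_{N+t}>0$.

All the seminorms are then norms on $E=\spn\{v_i:i\le N+t\}$. Let $\Delta_m$ be the Gram determinant of $v_1,\dots,v_{N+t}$ for $|\cdot|_m$. On $E$, the eigenvalues of $|\cdot|_{m+1}^2$ relative to $|\cdot|_m^2$ are at most $1$. By the min-max principle, at least $t$ of them are at most $1/4$. Hence $\Delta_{m+1}\le4^{-t}\Delta_m$, and $\sigma_{N+t}^{2(N+t)}\le\Delta_M\le4^{-Mt}$.
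\end{proof}

Two cells of level $k$, with indices $p$ and $p'$, have the same \emph{type} if, for each coordinate $\alpha$, either $p_\alpha=p'_\alpha$ or both lie in $[2,2^k-2]$. There are at most $4^d$ types. For $d=1$, all cells but at most three have the same type. Let $\omega(J)$ be the cube $\omega_0$ associated with $J$; its grid points lie in $J$ and the neighboring cells. Translation between cells of the same type preserves $\cG\cap\omega_0$, $\Lambda$ and the other objects of Section~\ref{sec:local}, and we identify them. For $n\ge2$, put
\[
\nu(n)=\begin{cases}2\log_2n+2\log_2\log_2n+62,&d=1,\\ Cn^{d-1},&d\ge2,\end{cases}
\]
with $C$ sufficiently large.

\begin{proposition}\label{prop:local}
Let $n\ge L$ and $1\le k<L$. For each type $\theta$ there are a matrix $G_\theta$ and a subspace $F_\theta$ with $\dim F_\theta\le\nu(n)$ such that
\[
\dist\bigl(w_J-G_\theta\,u|_{\cG\cap\omega(J)},\,F_\theta\bigr)\le2^{-(2d+2)n}\|w\|
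\]
for all $u=C_Lw$ and all cells $J$ of level $k$ and type $\theta$.
\end{proposition}

\begin{proof}
Let $M=2^{q-1}-1$, and let $N$ be as in Lemma~\ref{lem:cacc}. We choose $q$ and $t$ such that
\begin{equation}\label{eq:choice}
\frac{Mt}{N+t}\ge(2d+4)n.
\end{equation}
For $d=1$, take $t=1$ and $q=\lceil\log_2n+\log_2\log_2n\rceil+10$. Then $M\ge511\,n\log_2n$ and $N+1\le63\log_2n$. For $d\ge2$, take $t=N$ and the smallest $q$ with $M\ge(4d+8)n$. In both cases \eqref{eq:choice} holds and $N+t-1+4^d\le\nu(n)$.

If $q>L-k$, the assertion follows from Lemma~\ref{lem:exact}, with zero error. Suppose that $q\le L-k$. Let $T=\sum_{\lambda\in\Lambda_0}\psi_\lambda\psi_\lambda^T$, which satisfies $T\ge I$ on $\R^{\cG\cap\omega_0}$. Let $g$ be the sum of $\ip{w}{\psi_\lambda}\psi_\lambda$ over the hats of level at most $k$. On $\omega_0$, it belongs to the span $Y$ of the at most $4^d$ hats of level $k$ with node in $\overline{\omega_0}$. Define $v$ by
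\begin{equation}\label{eq:split}
w|_{\cG\cap\omega_0}=T^{-1}\bigl((u-g)|_{\cG\cap\omega_0}\bigr)+v.
\end{equation}
From $u=C_Lw$ we obtain
\[
Tv+\sum_{\lambda\in\Lambda\setminus\Lambda_0}\ip{w}{\psi_\lambda}\psi_\lambda=0\quad\text{on }\omega_0.
\]
Thus $v\in\cH$: a $0$-admissible vector is given by $\ip{v}{\psi_\lambda}$ on $\Lambda_0$ and by $\ip{w}{\psi_\lambda}$ on $\Lambda\setminus\Lambda_0$. The same identity gives $\|Tv\|\le\|C_L\|\|w\|$, because every partial sum of \eqref{eq:CL} lies between $0$ and $C_L$. Using $T\ge I$ and \eqref{eq:spectrum}, we find
\[
|v|_0^2\le\ip{Tv}{v}+\ip{C_Lw}{w}\le2\|C_L\|^2\|w\|^2,\qquad\text{so}\qquad|v|_0\le2^{L+2}\|w\|\le2^{2n}\|w\|.
\]
Lemmas~\ref{lem:cacc} and \ref{lem:volume} provide a space $\cH'$ depending only on the type. By \eqref{eq:control} and \eqref{eq:choice}, some $v'\in\cH'$ satisfies $\|v_J-v'_J\|\le2^{-(2d+2)n}\|w\|$. In view of \eqref{eq:split}, we take $G_\theta$ to be $T^{-1}$ followed by restriction to $J$, and $F_\theta$ to be the restriction of $T^{-1}Y+\cH'$ to $J$.
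\end{proof}

\subsection{Rank bounds}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:mu} and let $n\ge L\ge2$. For every vector $u\neq0$ there is $\tw$ with
\begin{equation}\label{eq:accuracy}
\|C_L^{-1}u-\tw\|\le2^{-n}\|C_L^{-1}u\|
\end{equation}
such that, for $1\le k<L$,
\[
r_k(\tw)\le\begin{cases}3r_k(u)+2\log_2n+2\log_2\log_2n+65,&d=1,\\ C\bigl(r_k(u)+n^{d-1}\bigr),&d\ge2.\end{cases}
\]
Moreover, $\Ndof(\tw)\le C\bigl(\Ndof(u)+L\,\nu(n)^2\bigr)$. The constants do not depend on the weights, and in particular not on $\delta$.
\end{theorem}

\begin{proof}
Let $w=C_L^{-1}u$ and fix $k$. As $J$ runs over the cells of one type, the vectors $u|_{\cG\cap\omega(J)}$ span a space of dimension at most $3^dr_k(u)$. By Proposition~\ref{prop:local}, the corresponding $w_J$ lie within $2^{-(2d+2)n}\|w\|$ of a space of dimension at most $3^dr_k(u)+\nu(n)$.

For $d\ge2$, we add the spaces of all types. For $d=1$, we use the space of the common type and add the vectors $w_J$ of the at most three remaining cells. Lemma~\ref{lem:ttsvd} gives $\tw$ with the stated ranks and with relative error at most $\sqrt L\,2^{dL/2}\,2^{-(2d+2)n}\le2^{-n}$.

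Finally, $r_k(u)\le2^dr_{k-1}(u)$ implies $\sum_{k=1}^Lr_k(u)^2\le\Ndof(u)$. Together with $\Ndof(\tw)\le2^d\sum_{k=0}^Lr_k(\tw)^2$, this proves the last assertion.
\end{proof}

\begin{corollary}\label{cor:inverse}
Assume \eqref{eq:mu} and let $n\ge L\ge2$. There is a matrix $\widetilde\Gamma$ with QTT ranks at most $C\nu(n)^2$ such that $\|C_L^{-1}-\widetilde\Gamma\|_F\le2^{-n}\|C_L^{-1}\|$.
\end{corollary}

\begin{proof}
Let $\Gamma=C_L^{-1}$, fix $k$, and let $\Pi$ be the orthogonal projection onto $\sum_\theta F_\theta$. By the symmetry of $\Gamma$,
\[
\Gamma_{JJ'}=\Pi\Gamma_{JJ'}\Pi+(I-\Pi)\Gamma_{JJ'}+\Pi\bigl((I-\Pi)\Gamma_{J'J}\bigr)^T.
\]
Apply Proposition~\ref{prop:local} with $u$ running over the unit vectors of $J'$. Up to an error $\epsilon=2^{d(L-k)/2}2^{-(2d+2)n}\|\Gamma\|$ in the Frobenius norm, $(I-\Pi)\Gamma_{JJ'}$ equals a matrix that depends only on the type of $J$ and the offset of $J'$ from $J$. This matrix is zero unless $J'$ is $J$ or one of its neighbors.

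All blocks therefore lie within $2\epsilon$ of a space of dimension at most $(4^d\nu(n))^2+2\cdot12^d$. There are $4^{dk}$ blocks. Lemma~\ref{lem:ttsvd} yields the total error $2\sqrt L\,2^{dL}2^{-(2d+2)n}\|\Gamma\|\le2^{-n}\|\Gamma\|$.
\end{proof}

\section{Sharpness in one dimension}\label{sec:lower}

Let $d=1$. We construct a vector $w$ of exact rank $2j-2$ at level $L-j$ such that $C_Lw$ has bounded ranks. An integrality argument then bounds the relevant singular value from below.

We rescale the finest mesh size to $1$ and first work on $\Z$. For $i\ge0$ and $x\in2^i\Z$, let $\chi_{i,x}(y)=(1-2^{-i}|y-x|)_+$. Let $\Phi_i$ be the infinite matrix with columns $\chi_{i,2^ip}$, $p\in\Z$, so that $\Phi_{i+1}=\Phi_i\Phi_1$. For $j\ge1$, put
\[
T_j=\sum_{i=0}^{j-1}\Phi_i\Phi_i^T,\qquad S_j=\Phi_j^TT_j^{-1}\Phi_j.
\]
The inverse is taken on $\ell^2(\Z)$, where $T_j\ge I$. The banded matrix $T_j$ also acts on arbitrary sequences. If $\mu_{L-i}=2^i$, the $\psi_\lambda$ of level $L-i$ are the hats $\chi_{i,x}$. In that case $T_j$ describes the $j$ finest levels of $C_L$, away from the boundary.

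\subsection{Poles of the symbol}
The operator $S_j$ is symmetric and Toeplitz. We write its symbol at frequency $\vartheta$ as $\Sigma_j(t)$, with $t=\cos\vartheta$.

\begin{lemma}\label{lem:poles}
The function $\Sigma_j$ is rational and has $j-1$ distinct simple poles in $(1,\infty)$.
\end{lemma}

\begin{proof}
From $T_{j+1}=T_j+\Phi_j\Phi_j^T$ we obtain $S_{j+1}=\Phi_1^TS_j(I+S_j)^{-1}\Phi_1$. Also $S_1=\Phi_1^T\Phi_1$. The matrix $\Phi_1$ is upsampling followed by a filter with symbol $1+t$. Hence, with $H_0=0$ and $H_j=1/(1+\Sigma_j)$ for $j\ge1$,
\begin{equation}\label{eq:recursion}
\Sigma_{j+1}(2t^2-1)=\tfrac12(1+t)^2\bigl(1-H_j(t)\bigr)+\tfrac12(1-t)^2\bigl(1-H_j(-t)\bigr),\qquad j\ge0.
\end{equation}
We prove by induction that $H_j(1)\le1/2$ and
\begin{equation}\label{eq:invariant}
H_j(t)=\sum_{i=1}^j\frac{a_i}{1-t/t_i},\qquad a_i>0,\quad-9<t_1<-3,\quad9<t_2<\dots<t_j.
\end{equation}
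For $j=0$ the sum is empty. Assume the claim for $j$, and put $s_i=1/t_i$ and $\alpha_i=a_i/(1-s_i)$. Then $|s_i|<1/3$, $\sum_i\alpha_i\le1/2$ and $A:=\sum_ia_i\le2/3$. With $y=t^2$, equation \eqref{eq:recursion} becomes
\begin{equation}\label{eq:E}
E(y):=1+\Sigma_{j+1}(2y-1)=2+y-\sum_ia_i\frac{1+y+2s_iy}{1-s_i^2y}=yQ(y),
\end{equation}
where
\[
Q(y)=1+\frac{2-A}{y}-\sum_i\frac{a_i(1+s_i)^2}{1-s_i^2y}.
\]
The function $Q$ has the simple poles $0<t_1^2<\dots<t_j^2$, satisfies $Q'<0$ elsewhere on $\R$, and tends to $1$ at infinity. Its $j+1$ zeros are therefore real and simple: one zero $y_1<0$, and zeros $y_2<\dots<y_{j+1}$ between consecutive poles. To locate $y_1$ and $y_2$, we compute
\begin{align*}
E(-1)&=1+\sum_ia_i\frac{2s_i}{1+s_i^2}>0,\\
E(-4)&=-2+\sum_i\alpha_i\frac{3+5s_i-8s_i^2}{1+4s_i^2}<0,\\
E(5)&=7-\sum_i\alpha_i\frac{6+4s_i-10s_i^2}{1-5s_i^2}>0.
\end{align*}
The first inequality follows from $A<1$. In the second, each fraction is less than $4$, since $24s^2-5s+1>0$. In the third, each fraction is less than $14$, since $(5s+2)(3s-1)<0$ for $|s|<1/3$. Thus $-4<y_1<-1$. If $j\ge1$, then $5<t_1^2$, and so $y_2>5$.

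The numbers $t_i'=2y_i-1$ consequently satisfy the inequalities in \eqref{eq:invariant}. We have $E(0)=2-A\ne0$, and $1/E$ vanishes at infinity. Partial fractions give
\[
H_{j+1}(t)=\sum_{i=1}^{j+1}\frac{a_i'}{1-t/t_i'},\qquad a_i'=\frac{-2}{y_it_i'Q'(y_i)}>0.
\]
Moreover, $\Sigma_{j+1}(1)=2(1-H_j(1))\ge1$, so $H_{j+1}(1)\le1/2$. This completes the induction. By \eqref{eq:E}, $\Sigma_{j+1}$ has the $j$ distinct simple poles $2t_i^2-1>1$.
\end{proof}

\subsection{Solutions of the homogeneous equation}
Fix $j\ge2$, and put $K=2^j$ and $D=2j-2$. For $z\ne0$ and $\xi\in\mathbb C^K$, define the sequence $B_z\xi$ by
\[
(B_z\xi)(pK+y)=z^p\xi_y,\qquad p\in\Z,\quad1\le y\le K.
\]
Since $T_j$ is banded and commutes with translation by $K$, there are a matrix $\widehat T(z)$, a column $\widehat b(z)$ and a row $\widehat c(z)$, whose entries are real Laurent polynomials, such that
\[
T_jB_z\xi=B_z\widehat T(z)\xi,\qquad\Phi_j(z^p)_{p}=B_z\widehat b(z),\qquad\Phi_j^TB_z\xi=\bigl(z^p\,\widehat c(z)\xi\bigr)_{p}.
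\]
On $|z|=1$ we have $\widehat T(z)\ge I$, so $\det\widehat T\not\equiv0$. The identity
\begin{equation}\label{eq:symbol}
\widehat c(z)\widehat T(z)^{-1}\widehat b(z)=\Sigma_j\bigl((z+z^{-1})/2\bigr)
\end{equation}
holds on the unit circle, and hence between rational functions.

\begin{lemma}\label{lem:uc}
If a sequence $v$ on $\Z$ satisfies $T_jv=0$ and vanishes on $\{1,\dots,K-1\}$, then $v=0$.
\end{lemma}

\begin{proof}
On $\{1,\dots,K-1\}$, the equation reduces to
\[
\sum_{i=1}^{j-1}\bigl(\ip{v}{\chi_{i,0}}\chi_{i,0}+\ip{v}{\chi_{i,K}}\chi_{i,K}\bigr)=0.
\]
On this set, the hats at $0$ have strictly nested nonempty supports, as do the hats at $K$, and the two families have disjoint supports. All the coefficients therefore vanish. The equations at $0$ and $K$ then give $v(0)=v(K)=0$.

Let $v^+=v\,\mathbf 1_{(K,\infty)}$. For $i<j$, the inner product $\ip{v^+}{\chi_{i,x}}$ equals $\ip{v}{\chi_{i,x}}$ if $x\ge K$, and is zero if $x\le K$. Hence $T_jv^+=0$ on all of $\Z$. The blocks $v_p^+=(v^+(pK+y))_{y=1}^K$ define a formal power series $V(\zeta)=\sum_pv_p^+\zeta^p$ with $\widehat T(1/\zeta)V(\zeta)=0$. Formal Laurent series form a field and $\det\widehat T\not\equiv0$, so $V=0$. By reflection, $v$ also vanishes on the negative integers.
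\end{proof}

\begin{lemma}\label{lem:bloch}
There is a real sequence $v$ with $T_jv=0$ and $\ip{v}{\chi_{j,pK}}=0$ for $1\le p<D$, such that the $D$ vectors $(v(pK+y))_{y=1}^{K-1}$, $0\le p<D$, are linearly independent.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:poles}, the function \eqref{eq:symbol} has $D$ distinct simple poles $z_1,\dots,z_D>0$. Taking residues entry by entry, set
\[
v^{(i)}=\Res_{z=z_i}B_z\widehat T(z)^{-1}\widehat b(z).
\]
Then $T_jv^{(i)}=\Res_{z=z_i}B_z\widehat b(z)=0$. By \eqref{eq:symbol}, $\Phi_j^Tv^{(i)}$ is a nonzero multiple of $(z_i^p)_p$. Solving a Vandermonde system, we find a linear combination $v$ of the $v^{(i)}$ whose moments $m_p=\ip{v}{\chi_{j,pK}}$ satisfy $m_1=\dots=m_{D-1}=0$ and $m_D=1$.

Suppose that $\sum_{p=0}^{D-1}\gamma_pv(\cdot+pK)$ vanishes on $\{1,\dots,K-1\}$. By Lemma~\ref{lem:uc} it vanishes identically, so $\sum_p\gamma_pm_{p+i}=0$ for all $i$. Taking $i=1,\dots,D$ in turn gives $\gamma_{D-1}=\dots=\gamma_0=0$.
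\end{proof}

\subsection{Lower bound on the ranks}
We now identify $\cG$ with $\{1,\dots,2^L\}$.

\begin{proposition}\label{prop:example}
Let $d=1$, $j\ge2$ and $k=L-j$. Suppose that $2^k>2j-2$ and that $\mu_{L-i}=2^i$ for $0\le i<j$. Then there is a vector $w\ne0$ such that all QTT ranks of $C_Lw$ are at most $6$, while the $k$th unfolding of $w$ has $2j-2$ singular values not smaller than $2^{-C_0j^32^j}\|w\|$. Here $C_0\ge1$ is an absolute constant.
\end{proposition}

\begin{proof}
Put $X=DK<2^L$. Consider the following homogeneous linear system, whose unknowns are a vector $w$ supported in $\{1,\dots,X-1\}$ and numbers $\beta_i,\beta_i'$:
\begin{equation}\label{eq:linear}
\begin{aligned}
&\ip{w}{\chi_{j,pK}}=0&&\text{for }1\le p<D,\\
&T_jw=\sum_{i=0}^{j-1}\bigl(\beta_i\chi_{i,0}+\beta_i'\chi_{i,X}\bigr)&&\text{on }\{1,\dots,X-1\}.
\end{aligned}
\end{equation}

\smallskip\noindent\textbf{Step 1: for every solution, $u=C_Lw$ has ranks at most $6$.}
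On $\cG$, a hat of mesh size at least $K$ is a combination of the hats $\chi_{j,pK}$, $p\ge1$, with nodes in its support. Among these, only $\chi_{j,X}$ can have a nonzero inner product with $w$. Such a hat thus contributes to $u$ only if its support contains $X$.

By \eqref{eq:linear}, the $j$ finest levels contribute a combination of hats with node $0$ or $X$ on $\{1,\dots,X-1\}$. On $\{X,\dots,2^L\}$ they contribute a combination of hats with node $X$. On each of these two sets, $u$ is therefore a combination of hats whose supports contain $0$ or $X$.

Consider the cells of any level, and let $h$ be their length. Hats of mesh size at least $h$ are affine on each cell. The finer hats that occur vanish outside $(-h,h)\cup(X-h,X+h)$, and at most four cells meet this set. On every other cell $u$ is affine. The rank is thus at most $4+2$.

\smallskip\noindent\textbf{Step 2: some solution has $r_k(w)=D$.}
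Let $v$ be given by Lemma~\ref{lem:bloch}, and let $w=v\,\mathbf 1_{(0,X)}$. The first condition in \eqref{eq:linear} is inherited from $v$. For the second, write $T_jw=-T_j(v-w)$. A hat $\chi_{i,x}$ with $i<j$ that meets both $(0,X)$ and its complement has $x\in\{0,X\}$, so the second condition holds for suitable $\beta_i,\beta_i'$. The first $D$ rows of the $k$th unfolding of $w$ are independent by Lemma~\ref{lem:bloch}, and the other rows vanish.

\smallskip\noindent\textbf{Step 3: an integer solution of controlled size.}
System \eqref{eq:linear} has $n_0\le3j2^j$ unknowns. After multiplication by $4^j$, its coefficients are integers of modulus at most $j4^j$. By Cramer's rule and Hadamard's inequality, its solution space has a basis of integer vectors with entries bounded by $(\sqrt{n_0}\,j4^j)^{n_0}\le2^{Cj^22^j}$.

By Step 2, some $D\times D$ minor of the $k$th unfolding of $w$ is a nonzero polynomial of degree $D$ in the coordinates with respect to this basis. It cannot vanish at all points with coordinates in $\{0,\dots,D\}$. We obtain an integer solution with $r_k(w)=D$ and $\|w\|\le2^{Cj^22^j}$.

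Let $\sigma_1\ge\dots\ge\sigma_D$ be the nonzero singular values of its $k$th unfolding. Their squared product is the sum of the squares of the $D\times D$ minors, which is a positive integer. Since $\sigma_1\le\|w\|$, it follows that $\sigma_D/\|w\|\ge\|w\|^{-D}\ge2^{-C_0j^32^j}$.
\end{proof}

In particular, under these hypotheses, the additive term $2(L-k)$ in Lemma~\ref{lem:exact} cannot be lowered by more than $8$.

\begin{theorem}\label{thm:lower}
Let $d=1$, and let the weights be given by \eqref{eq:mu-delta} with $0<\delta\le1$. Let $n\ge2$ and $2^{-L}\le\delta/n^2$. Then there is a vector $u\ne0$ with all QTT ranks at most $6$ such that every $\tw$ satisfying \eqref{eq:accuracy} has
\[
\max_kr_k(\tw)\ge2\log_2n-6\log_2\log_2n-C,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
After enlarging $C$, we may assume $n>32C_0$. Let $j\ge2$ be the largest integer with $C_0j^32^j<n$. Then
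\[
\log_2n-3\log_2\log_2n-C\le j\le\log_2n.
\]
For $k=L-j$ we have $2^k\ge n/\delta$. Hence $2^k>2j-2$, and the weights \eqref{eq:mu-delta} are proportional to $2^{-\ell}$ for $\ell\ge k$. Take $w$ from Proposition~\ref{prop:example} and put $u=C_Lw$. The $k$th unfolding of $w$ has $2j-2$ singular values greater than $2^{-n}\|w\|$. Thus \eqref{eq:accuracy} implies $r_k(\tw)\ge2j-2$.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} both apply when $\log_2(1/\delta)+2\log_2n\le L\le n$. In this range, for any fixed $r\ge6$, the largest rank needed to achieve \eqref{eq:accuracy} over all $u$ with ranks at most $r$ is $2\log_2n+\cO(\log\log n)$.

\section{Application to the singularly perturbed problem}\label{sec:application}

We use the weights \eqref{eq:mu-delta}. For the one-dimensional Dirichlet problem with analytic data and positive reaction coefficient, \cite[Theorem~1]{MRU} provides a coefficient vector $u\in\R^{2^L}$ with ranks $\cO(L)$ whose energy error decays exponentially in $L$, uniformly in $\delta$. Lemma~\ref{lem:exact} shows that $C_L^{-1}u$ also has ranks $\cO(L)$. The rate $\exp(-b\Ndof^{1/3})$ of that theorem, with constants depending on the data, therefore holds for the preconditioned unknown as well.

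Lemma~\ref{lem:exact} is too weak when $u$ has ranks much smaller than $L$, or when $d\ge2$. To use Theorem~\ref{thm:upper} in these cases, identify a vector $v$ with the finite element function $\sum_{x\in\cG}v(x)\phi_{(L,x)}$ on $(0,1)^d$, and let
\[
\|v\|_\delta^2=\delta^2\|\nabla v\|_{L^2}^2+\|v\|_{L^2}^2.
\]
The norms $\|v\|_{L^2}$ and $2^{-dL/2}\|v\|$ are uniformly equivalent, and $\|v\|_\delta\le C2^L\|v\|_{L^2}$. By \eqref{eq:spectrum}, estimate \eqref{eq:accuracy} implies $\|C_L\tw-u\|\le2^{L+1-n}\|u\|$. Theorem~\ref{thm:upper} with $n=3L$ thus gives
\begin{equation}\label{eq:energy}
\|C_L\tw-u\|_\delta\le C2^{-L}\|u\|_{L^2},\qquad
\Ndof(\tw)\le C\Ndof(u)+C\begin{cases}L\log^2L,&d=1,\\L^{2d-1},&d\ge2.\end{cases}
\end{equation}
In every dimension, a bound on $\Ndof(u)$ that is polynomial in $L$ consequently carries over to the unknown of \eqref{eq:system}.

The test example of \cite{MRU} is computed through the Dirichlet--Neumann problem
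\begin{equation}\label{eq:test}
-\delta^2v_\delta''+v_\delta=-x\quad\text{in }(0,1),\qquad v_\delta(0)=v_\delta'(1)=0.
\end{equation}

\begin{corollary}\label{cor:test}
For all $0<\delta\le1$ and $L\ge2$, there is $\tw\in\R^{2^L}$ with $\Ndof(\tw)\le CL\log^2L$ and $\|C_L\tw-v_\delta\|_\delta\le C2^{-L}$, where $v_\delta$ solves \eqref{eq:test}.
\end{corollary}

\begin{proof}
The solution $v_\delta(x)=-x+\delta\sinh(x/\delta)/\cosh(1/\delta)$ satisfies $|v_\delta'|\le1$ and $\delta|v_\delta''|\le1$. The Galerkin solution $u$ is the best approximation in $\|\cdot\|_\delta$. Comparison with the nodal interpolant gives $\|u-v_\delta\|_\delta\le C2^{-L}$, and hence $\|u\|_{L^2}\le C$.

Consider a cell with $K\ge4$ grid points. The Galerkin equations at its $K-2$ inner points involve only $u_J$, through a matrix that is the same for all cells of that level. This matrix has full row rank, since it contains a principal submatrix of order $K-2$ of the positive definite matrix $A_L$. The right-hand sides are affine in the grid point, so they lie in a space of dimension two. Hence $r_k(u)\le4$ for all $k$, and \eqref{eq:energy} applies.
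\end{proof}

In terms of the number of parameters, Corollary~\ref{cor:test} gives the rate $\exp(-b\Ndof/\log^2\Ndof)$. This is asymptotically faster than the rate $\exp(-b\Ndof^{1/2})$ fitted to the computations in \cite{MRU}. It does not predict the ranks returned by a particular solver at moderate $L$.

\section{Conclusions and future work}\label{sec:conclusion}

For relative accuracies $\epsilon\le2^{-L}$, inverting the two-sided BPX preconditioner multiplies QTT ranks by at most a constant and adds a term that does not depend on the perturbation parameter. In one dimension, on grids fine enough for Theorem~\ref{thm:lower}, this term is $(2+o(1))\log_2\log_2(1/\epsilon)$ in the worst case.

Several questions remain. We have not optimized the factor $3$ or the additive constant in Theorem~\ref{thm:upper}. For $\epsilon>2^{-L}$, the theorem can only be applied with $n=L$, and a bound independent of $L$ would be of interest. Our lower bound concerns the largest rank of specially constructed vectors, so it does not show that the parameter count in Corollary~\ref{cor:test} is optimal. Finally, we have no lower bound matching the exponent $d-1$ for $d\ge2$.

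\end{document}
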